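# Critical step sizes for Wang–Landau sampling of posteriors with intractable normalizing constants

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sampler of Atchadé, Lartillot and Robert (2008) learns an intractable normalizing function by a Wang–Landau recursion and passes the estimate to a Metropolis chain. Its law of large numbers was stated for bounded energies, geometrically ergodic auxiliary kernels and all Robbins–Monro step sizes. We show that this statement is false in general, and we find its exact range among the step sizes $\gamma n^{-a}$, $1/2<a\le 1$. It holds from almost every starting point if $a>2/3$. For each $a\le 2/3$ there is an example, on an infinite sample space, in which it fails with positive probability from every starting point. More generally, for a bounded energy and kernels that mix at rate $\exp(-bn^\beta)$, $0<\beta\le1$, consistency is guaranteed exactly when $a>2/(2+\beta)$. For reversible kernels it is guaranteed exactly when $a>1-\beta$. The positive results need no drift function common to the kernels.

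## 1. Introduction

Consider an observation $x_0$ from a model $e^{E(x,\theta)}\lambda(dx)/Z(\theta)$ whose normalizing function $Z$ cannot be evaluated. With a prior density $\mu$, the posterior is
$$\pi(\theta)\propto e^{E(x_0,\theta)}\mu(\theta)/Z(\theta).$$
Atchadé, Lartillot and Robert (2008), henceforth ALR, sample from $\pi$ while learning $Z$. They fix particles $\theta^{(1)},\dots,\theta^{(d)}$ and a Markov kernel $P_i$ for the model at each particle. An auxiliary process switches among these kernels, with weights tuned by a Rao–Blackwellized form of the recursion of Wang and Landau (2001).

Their Theorem 3.1 asserts a strong law for bounded $E$ and step sizes with $\sum\gamma_n=\infty$ and $\sum\gamma_n^2<\infty$. An unusual feature is that each $P_i$ is only required to be geometrically ergodic on its own. We refer throughout to the arXiv version of April 2008.

Other convergence results control the kernels jointly. Andrieu, Moulines and Priouret (2005) and Atchadé and Liu (2010) use a common drift function. Fort et al. (2015) prove convergence of the Wang–Landau algorithm for $\gamma_n=\gamma n^{-a}$ and all $a\in(1/2,1]$ under a common minorization. The subgeometric upper bounds of Atchadé and Fort (2010) and Brown and Rosenthal (2024) also assume simultaneous drift.

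On the negative side, Jacob and Ryder (2014) show that some versions of the algorithm never meet their flat histogram criterion. The closest predecessor of our examples is the transient adaptive Gibbs sampler of Łatuszyński, Roberts and Rosenthal (2013). Its adaptation rule is designed to produce transience, whereas here the rule is prescribed.

We determine how much mixing the individual kernels need. Let $E$ be bounded, let $\gamma_n=\gamma n^{-a}$ with $1/2<a\le1$, and suppose that each $P_i$ mixes at rate $\exp(-bn^\beta)$ with $0<\beta\le 1$. Under the mild condition (A2) below on the chain for $\theta$, we prove the following.

| Kernels | Strong law from almost every start | A counterexample exists |
|---|---|---|
| arbitrary | $a>2/(2+\beta)$ | $a\le 2/(2+\beta)$ |
| reversible | $a>1-\beta$ | $a\le1-\beta$ |

Geometric ergodicity is the case $\beta=1$. The theorem of ALR therefore fails for the schedules $n^{-1/2-\varepsilon}$ suggested in their Section 2.2 when $\varepsilon\le1/6$. The exponent $0.7$ of their simulations is on the valid side. At that exponent, geometric ergodicity can be weakened to any $\beta>6/7$, but not to $\beta=6/7$.

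Both thresholds express the same balance. By time $n$, adaptation can concentrate the law of the process by a factor $\exp(Cn^{1-a})$. Mixing can undo a factor $\exp(bn^{\beta})$ for reversible kernels, but only $\exp(bn^{\beta/(2+\beta)})$ in general. The loss arises because switching between non-reversible kernels can turn directed motion into diffusion.

Section 2 recalls the sampler, Section 3 states the convergence theorem, and Section 4 gives the counterexamples. Section 5 concludes, and the proofs are in Section 6.

## 2. The sampler

Let $(\mathcal X,\mathcal B)$ be countably generated, and let $\Theta\subset\mathbb R^q$ be compact with positive Lebesgue measure. Write $E_i=E(\cdot,\theta^{(i)})$ and $\nu_i=e^{E_i}\lambda/Z(\theta^{(i)})$. The kernel $P_i$ leaves $\nu_i$ invariant. For $c\in\mathbb R^d$, let $\Lambda_c$ be the probability measure on $\mathcal X\times\{1,\dots,d\}$ proportional to $e^{E_i(x)-c(i)}\lambda(dx)$. Under $\Lambda_c$, the conditional law of the label $i$ is
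$$w_c(i\mid x)=\frac{e^{E_i(x)-c(i)}}{\sum_j e^{E_j(x)-c(j)}}.$$
For a positive function $\zeta$ on $\Theta$, let $Q_\zeta$ be a kernel with invariant density $\pi_\zeta\propto e^{E(x_0,\cdot)}\mu/\zeta$. Fix positive measurable weights $\kappa(\theta,\theta^{(i)})$ that sum to one over $i$.

**Algorithm 2.1.** Start from $(X_0,I_0,c_0,\theta_0)$. For $n\ge1$:

1. Draw $X_n\sim P_{I_{n-1}}(X_{n-1},\cdot)$.
2. Draw $I_n\sim w_{c_{n-1}}(\cdot\mid X_n)$.
3. Set $c_n(i)=c_{n-1}(i)+\gamma_n\{w_{c_{n-1}}(i\mid X_n)-1/d\}$ for every $i$.
4. Draw $\theta_n\sim Q_{Z_n}(\theta_{n-1},\cdot)$, where, with $0/0=0$,
$$Z_n(\theta)=\sum_{i=1}^d\kappa(\theta,\theta^{(i)})\,e^{c_n(i)}\,\frac{\sum_{k=1}^n e^{E(X_k,\theta)-E_i(X_k)}\mathbf 1\{I_k=i\}}{\sum_{k=1}^n\mathbf 1\{I_k=i\}}.\tag{1}$$

**Remark 2.1.** This is the algorithm of ALR with the step sizes indexed from one and with $1/d$ subtracted in Step 3. The subtraction keeps $\sum_ic_n(i)$ constant. It does not change the law of $(X_n,I_n,\theta_n)_{n\ge0}$.

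## 3. Convergence analysis

We use the following assumptions.

**(A1)** *$E$ is jointly measurable and $|E|\le M<\infty$.*

**(A2)** *The prior density is bounded away from $0$ and $\infty$ on $\Theta$. The kernel $Q_\zeta$ is the Metropolis kernel for a fixed symmetric proposal density, some iterate of which is bounded below by a positive constant on $\Theta\times\Theta$.*

**(A3)** *$\gamma_n=\gamma n^{-a}$, with $\gamma>0$ and $1/2<a\le1$.*

Put $\Gamma_n=\sum_{k=1}^n\gamma_k$. With $\|\nu-\nu'\|_{TV}=\sup_A|\nu(A)-\nu'(A)|$, define
$$r(k)=\max_i\int\nu_i(dx)\,\|P_i^k(x,\cdot)-\nu_i\|_{TV}.$$
For $\beta\in(0,1]$, the mixing assumption is:

**(E$_\beta$)** *There are $C<\infty$ and $b_0>0$ such that $r(k)\le C\exp(-b_0k^\beta)$ for all $k$.*

**Remark 3.1.** Let $P$ be $\phi$-irreducible and aperiodic with invariant law $\nu$. Suppose that $\|P^k(x,\cdot)-\nu\|_{TV}\le R(x)\rho^k$ with $\rho<1$ and $R$ finite $\nu$-almost everywhere. Then the $\nu$-average of the left side decays geometrically (Nummelin and Tuominen, 1982). Hence geometrically ergodic kernels satisfy (E$_1$).

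**Theorem 3.1.** *Assume (A1)–(A3), (E$_\beta$), and one of the following:*

*(i) $a>2/(2+\beta)$;*

*(ii) each $P_i$ is $\nu_i$-reversible and $a>1-\beta$.*

*Then for every $(I_0,c_0,\theta_0)$, for $\lambda$-almost every $X_0$, and for every bounded measurable $h$, almost surely*
$$c_n(i)-c_n(j)\to\log\frac{Z(\theta^{(i)})}{Z(\theta^{(j)})}\quad\text{for all }i,j,\qquad \frac1n\sum_{k=1}^nh(\theta_k)\to\pi(h).$$

*Proof.* See Section 6.2.

## 4. Examples

Both examples are one-parameter exponential families. We take $\Theta=[-1,1]$, the uniform prior, $E(x,\theta)=\theta S(x)$ with $S$ bounded, and the two particles $\pm1$. The weights $\kappa$ and the proposal in (A2) are arbitrary.

We identify labels with signs $\sigma=\pm1$ and write $\lambda_\sigma=e^{\sigma S}\lambda$. With $u_n=\{c_n(-1)-c_n(1)\}/2$, Steps 2 and 3 become
$$\mathbb E[I_n\mid X_n,\text{past}]=\tanh(u_{n-1}+S(X_n)),\qquad u_n=u_{n-1}-\tfrac12\gamma_n\tanh(u_{n-1}+S(X_n)).\tag{2}$$

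Fix $\delta\in(0,1)$. The sample space has a distinguished point $o$, the observation is $x_0=o$, and $|S|\le s_*$ away from $o$ for some $s_*\ge1$. We choose
$$S(o)=\frac{6s_*+\log(1/\delta)}{\delta},\qquad \lambda(o)\ge e^{S(o)+s_*}\lambda(\mathcal X\setminus\{o\}).\tag{3}$$
Let $\mathcal E$ be the event that $X_n=o$ for only finitely many $n$. On this event the sampler returns the wrong posterior.

**Lemma 4.1.** *In this setting, under (A3), $\pi([1-\delta,1])\le\delta$, whereas almost surely on $\mathcal E$*
$$\liminf_{n\to\infty}\frac1n\sum_{k=1}^n\mathbf 1\{\theta_k\in[1-\delta,1]\}\ge1-\delta.$$

*Proof.* See Section 6.3.

### 4.1. Non-reversible kernels

Let $1/2<a<1$. For integers $t\ge0$ define
$$m_t=\tfrac12\sin\sqrt t,\qquad \phi_t=\operatorname{artanh}m_t,\qquad \bar u_t=-\tfrac12\sum_{k=1}^t\gamma_km_k,\qquad s_t=\phi_t-\bar u_{t-1},$$
with $\bar u_{-1}=0$. We will see that $\bar u_t$ converges, so that $s_t$ is bounded. For constants $A,t_0,B$ to be chosen, put
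$$\ell_t=\sqrt{A(t+t_0)^a},\qquad F_t(y)=y+\frac{20}{\ell_t+y}-\frac{20}{\ell_t-y}.$$
The sample space is $\mathcal X=\{o\}\cup\mathcal C$, where
$$\mathcal C=\{(t,y,z)\in\mathbb N_0\times\mathbb R^2:\ |y|\le\ell_t-100,\ z\le B-\Gamma_t/32\}.$$
On the slice of $\mathcal C$ with first coordinate $t$, let $\lambda=e^z\,dy\,dz$ and $S=s_t$. Define on $\mathcal C$ the maps
$$T_\sigma(t,y,z)=\big(t+1,\ F_t(y)+\sigma-m_t,\ z-\log F_t'(y)-\sigma(s_{t+1}-s_t)\big).\tag{4}$$
From $x\in\mathcal C$, the kernel $P_\sigma$ moves to $T_\sigma x$ if that point lies in $\mathcal C$, and to $o$ otherwise. From $o$, it enters $\mathcal C\setminus T_\sigma\mathcal C$ according to the measure $\lambda_\sigma(dx)/\lambda_\sigma(o)$, and it stays at $o$ with the remaining probability.

The coordinate $y$ tests whether the labels have means $m_t$. A constant label fails this test quickly, so each kernel mixes well by itself. The recursion (2), however, produces exactly these means. The coordinate $z$ makes $T_\sigma$ measure preserving, as in the skew product of Maharam (1964). Long deterministic excursions also appear in the geometrically ergodic examples of Häggström (2005) and Kontoyiannis and Meyn (2012).

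**Theorem 4.1.** *Let $\beta\in(0,1]$, $1/2<a\le2/(2+\beta)$, $\gamma>0$ and $\delta\in(0,1)$. The constants can be chosen so that (3) and the following hold.*

*(a) Both kernels are $\phi$-irreducible and aperiodic. For some $b>0$ and some finite, $\lambda$-integrable function $R$,*
$$\|P_\sigma^k(x,\cdot)-\nu_\sigma\|_{TV}\le R(x)e^{-bk^\beta}\quad\text{for all }x,k,\sigma.$$
*In particular (E$_\beta$) holds, and for $\beta=1$ both kernels are geometrically ergodic.*

*(b) $\Pr(\mathcal E)>0$ from every initial state. If $c_0=0$, $I_0$ is uniform, and $X_0$ lies in the set $\mathcal G=\{0\}\times[-1,1]\times(-\infty,0]$, which has positive $\lambda$-measure, then $\Pr(\mathcal E)\ge1-\delta$.*

*(c) Part (b) remains true if $\mathcal E$ is intersected with the event that $c_n$ converges and each label has limiting frequency $1/2$.*

*Proof.* See Section 6.4.

By (c), neither convergence of the weights nor a flat histogram reveals the failure.

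### 4.2. Reversible kernels

Let $1/2<a<1$, $\mathcal X=\mathbb N_0$, $o=0$ and $\varepsilon=1/100$. Put $H(x)=Ax^{a/(1-a)}$, with $A\ge4$ to be chosen. For $x\ge1$, let
$$P_\sigma(x,x-1)=\frac{\varepsilon}{H(x)},\qquad P_\sigma(x,x+1)=\begin{cases}1/H(x),&\sigma=(-1)^x,\\ \varepsilon^3/H(x),&\sigma\ne(-1)^x,\end{cases}$$
and
$$\lambda(x)=H(x)\varepsilon^{x/2},\qquad S(x)=-(-1)^xs_*,\qquad s_*=\tfrac34\log(1/\varepsilon).$$
Choose $S(0)$ and $\lambda(0)$ as in (3), and set $P_\sigma(0,1)=\lambda_\sigma(1)P_\sigma(1,0)/\lambda_\sigma(0)$. All remaining probability is assigned to staying in place.

Each kernel is positive recurrent, but their equal mixture drifts upward. This is Parrondo's effect (Harmer and Abbott, 1999). During a long stay at one site, the Wang–Landau recursion drives the label probabilities toward that mixture.

**Theorem 4.2.** *Let $\beta>0$, $1/2<a\le1-\beta$, $\gamma>0$ and $\delta\in(0,1)$. For $A$ large enough, each $P_\sigma$ is $\nu_\sigma$-reversible, (E$_\beta$) holds, and $\Pr(\mathcal E)>0$ from every initial state. If $c_0=0$ and $X_0$ is large enough, then $\Pr(\mathcal E)\ge1-\delta$.*

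*Proof.* See Section 6.5.

## 5. Conclusion

When only the separate kernels are known to mix, the Robbins–Monro conditions do not ensure consistency of this sampler. For bounded energies and polynomial step sizes, the exact requirement is $a>2/(2+\beta)$, or $a>1-\beta$ under reversibility. In particular, steps $\gamma/n$ are safe for every $\beta>0$.

The counterexamples are built for the given schedule and have infinite sample spaces. They do not bear on the numerical work of ALR, where $\mathcal X$ is finite. Random flat histogram schedules are not covered by our results.

## 6. Proofs

The letters $C$ and $b$ denote positive finite constants that may change from line to line. By (A1), $\lambda$ is finite. In Sections 6.1 and 6.2 we normalize it to be a probability measure.

### 6.1. Preliminary lemmas

Part (b) of the first lemma is essentially the second half of the argument of ALR. Our examples contradict only its first half, the convergence of $Z_n$ to a multiple of $Z$.

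**Lemma 6.1.** *Assume (A1)–(A3).*

*(a) There is a compact convex set $\mathbb K$ that contains every $c_n$, whatever the sequence $X_1,X_2,\dots$ used in Step 3.*

*(b) From every initial state, and for every bounded measurable $h$, almost surely each label occurs infinitely often and $n^{-1}\sum_{k\le n}\{h(\theta_k)-\pi_{Z_k}(h)\}\to0$.*

*Proof.* If $c(i)-c(j)\ge2M$, then $w_c(i\mid x)\le w_c(j\mid x)$, and Step 3 does not increase this difference. Otherwise the difference increases by at most $\gamma$. Since $\sum_ic_n(i)$ is constant, (a) follows.

The label probabilities are therefore bounded below, so each label occurs infinitely often. By (1), eventually $1/C\le Z_n\le C$, and $\sup_\theta|Z_{n+1}(\theta)-Z_n(\theta)|\to0$.

Condition on the whole auxiliary process $(X_n,I_n,c_n)_{n\ge0}$. Then $(\theta_n)$ is a Markov chain with kernels $Q_{Z_n}$. By (A2), these kernels eventually satisfy a common Doeblin condition. Consecutive kernels differ by $o(1)$ in total variation, uniformly in the starting point. Hence, for fixed $L$,
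$$\big|\mathbb E[h(\theta_n)\mid\theta_0,\dots,\theta_{n-L}]-\pi_{Z_n}(h)\big|\le Ce^{-bL}+o(1).$$
Along each residue class modulo $L$, the variables $h(\theta_n)-\mathbb E[h(\theta_n)\mid\theta_0,\dots,\theta_{n-L}]$ are bounded martingale differences. Their averages tend to zero. Letting $L\to\infty$ proves (b). ∎

The next inequality is of the same type as the union bounds for successive projections in Gao (2015). We use it to compare the sampler with a process whose label is never resampled.

**Lemma 6.2.** *On a Hilbert space, let $G$ be an orthogonal projection and let $A_l,B_l$ be linear contractions. Put $v_0'=v_0$, $v_l=A_lGB_lv_{l-1}$ and $v_l'=A_lB_lv_{l-1}'$. For $\eta>0$, $k\geq 1$ and $\vartheta=\{1+(1+1/\eta)k\}^{-1}$,*
$$\|v_k\|^2\le(1-\vartheta)\|v_0\|^2+\vartheta(1+\eta)\|v_k'\|^2.$$

*Proof.* Let $e_l=\|(\mathrm{Id}-G)B_lv_{l-1}\|$. Then $\|v_l-v_l'\|\le\|v_{l-1}-v_{l-1}'\|+e_l$, and Pythagoras' theorem gives $e_l^2\le\|v_{l-1}\|^2-\|v_l\|^2$. By Cauchy–Schwarz,
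$$\|v_k-v_k'\|^2\le k(\|v_0\|^2-\|v_k\|^2).$$
Insert this in $\|v_k\|^2\le(1+\eta)\|v_k'\|^2+(1+1/\eta)\|v_k-v_k'\|^2$ and rearrange. ∎

Let $K_c$ be the kernel of Steps 1 and 2 with $c$ held fixed.

**Lemma 6.3.** *Under (A1) and (E$_\beta$), uniformly in $c$ and in $|f|\le1$,*
$$\|K_c^Lf-\Lambda_c(f)\|_{L^2(\Lambda_c)}\le C\exp(-bL^{\beta/3}).$$

*Proof.* On $L^2(\Lambda_c)$ we have $K_c=PG$, where $P$ applies $P_i$ on the fibre with label $i$ and $G$ is conditional expectation given $x$. Let $v$ be a centered function of $x$ with oscillation at most 2, and put $\eta=e^{-4M}$. Each $\nu_i$ dominates $\eta$ times the $x$-marginal of $\Lambda_c$, so $\operatorname{Var}_{\nu_i}v\ge\eta\|v\|^2$. Therefore
$$\|P^kv\|^2=\sum_i\Lambda_c(I=i)\{\nu_i(v)^2+\operatorname{Var}_{\nu_i}(P_i^kv)\}\le(1-\eta)\|v\|^2+4r(k).$$
Lemma 6.2 now gives
$$\|(GP)^kv\|^2\le(1-\vartheta\eta^2)\|v\|^2+8\vartheta r(k).$$
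The function $(GP)^kv$ has the same properties as $v$, so we can iterate. Since $K_c^L=P(GP)^{L-1}G$, we obtain
$$\|K_c^Lf-\Lambda_c(f)\|^2\le C\{e^{-bL/k^2}+r(k)\}.$$
Take $k=\lceil L^{1/3}\rceil$. ∎

### 6.2. Proof of Theorem 3.1

Assume the hypotheses of the theorem, fix $(I_0,c_0,\theta_0)$, and let $X_0\sim\lambda$. The main step is to show that the law of $X_N$ is only polynomially concentrated. As in the analysis of annealing by Holley and Stroock (1988), we follow the $L^2$ norm of a density. Because the adaptation depends on the path, we use the joint density of the state and the weights.

**Lemma 6.4.** *For all large $N$, all $c\in\mathbb K$ and all measurable $\varphi$,*
$$\mathbb E|\varphi(X_N,I_N)|\le CN^{d+1}\|\varphi\|_{L^2(\Lambda_c)}.$$

*Proof.* **Smoothing the weights.** Choose $n_0\geq1$ with $\gamma_{n_0}\le1/2$. Step 3 applies the map
$$\Phi_{n,x}(c)=c+\gamma_n\{w_c(\cdot\mid x)-1/d\}.$$
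Its Jacobian is $\mathrm{Id}-\gamma_n\Sigma$, where $\Sigma=\operatorname{diag}(w)-ww^{\mathsf T}$ is positive semidefinite with trace at most 1. For $n\ge n_0$, the Jacobian is a positive definite stochastic matrix with determinant at least $1-\gamma_n\ge e^{-2\gamma_n}$. Thus $\Phi_{n,x}$ is injective, and it is nonexpansive in the supremum norm.

Define a perturbed process by adding, after Step 3 at each time $n_0\le n\le N$, an independent vector uniform on $[-N^{-2},N^{-2}]^d$. Along any given path $(x_n,i_n)_{n\le N}$, the perturbed and original weights differ by at most $1/N$ in the supremum norm. In particular, the perturbed weights stay in a fixed bounded set. Each label probability changes by a factor of at most $e^{2/N}$. The original law of the path is therefore at most $e^2$ times its perturbed law.

For $n_0\le n\le N$, let $f_n$ be the density of the perturbed $(X_n,I_n,c_n)$ with respect to
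$$\bar\Lambda(dx,i,dc)=e^{E_i(x)-c(i)}\lambda(dx)\,dc.$$
Unmarked norms in this proof are those of $L^2(\bar\Lambda)$. By Cauchy–Schwarz, it suffices to show that
$$\|f_N\|^2\le CN^{2d+1}.\tag{5}$$

**The cost of adaptation.** Write $f_n=\mathsf U_n\mathsf G\mathsf Pf_{n-1}$, where the three operators are the actions on densities of Step 1, Step 2 and the perturbed Step 3. Steps 1 and 2 preserve $\bar\Lambda$. The operator $\mathsf P$ is a contraction and $\mathsf G$ is an orthogonal projection.

The perturbed Step 3 sends $\bar\Lambda$ to a measure bounded by $e^{4\gamma_n}\bar\Lambda$. Indeed, the Jacobian contributes a factor of at most $e^{2\gamma_n}$, the change of $c(i)$ at most $e^{\gamma_n}$, and the noise at most $e^{N^{-2}}\le e^{\gamma_n}$. So $\mathsf U_n$ has norm at most 1 on $L^1$ and at most $e^{4\gamma_n}$ on $L^\infty$, hence at most $e^{2\gamma_n}$ on $L^2$.

The law of $X_{n_0}$ has a bounded density with respect to $\lambda$, because each $P_i$ preserves a measure comparable to $\lambda$. The noise has density at most $N^{2d}$. Consequently
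$$\|f_n\|^2\le\|f_n\|_\infty\le D:=CN^{2d}e^{4\Gamma_N},\qquad \log D=O(N^{1-a}+\log N).\tag{6}$$

**Case (i).** The condition $a>2/(2+\beta)$ allows us to choose $\alpha$ with $(1-a)/\beta<\alpha<a/2$. Put $k=\lceil N^\alpha\rceil$. As $N\to\infty$,
$$D^2r(k)\to0,\qquad k^2N^{-a}\to0,\qquad \frac{N}{k^2\log D}\to\infty.\tag{7}$$
For $N/2\le n\le N-k$, let
$$g=\mathsf U_{n+k}\mathsf P\cdots\mathsf U_{n+1}\mathsf Pf_n.$$
This is the density at time $n+k$ of the perturbed process with Step 2 omitted after time $n$. In that process, $X$ follows the single kernel $P_{I_n}$ and is unaffected by the weights.

Let $\psi_i$ and $\psi_i'$ be the densities with respect to $\nu_i$ of its subprobability laws $\Pr(X\in\cdot\,,I=i)$ at times $n$ and $n+k$. Both are at most $CD$, and
$$\int|\psi_i'-\nu_i(\psi_i)|\,d\nu_i\le CDr(k).$$
Hence $\nu_i(\psi_i'^{\,2})\le1+CD^2r(k)\le2$. By Lemma 6.1(a), the weights of this process are still bounded. The last noise vector then gives $g(x,i,c)\le CN^{2d}\psi_i'(x)$, and so
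$$\|g\|^2\le CN^{2d}\sum_i\nu_i(\psi_i'^{\,2})\le CN^{2d}.$$

Apply Lemma 6.2 with $A_l=e^{-2\gamma_{n+l}}\mathsf U_{n+l}$, $B_l=\mathsf P$ and $\eta=1$, so that $\vartheta=1/(2k+1)$. By the second limit in (7),
$$\|f_{n+k}\|^2\le(1-\vartheta)e^{4k\gamma_n}\|f_n\|^2+2\vartheta\|g\|^2\le(1-\vartheta/2)\|f_n\|^2+C\vartheta N^{2d}.$$
Iterating over the last $\lfloor N/(2k)\rfloor$ blocks of length $k$ gives $\|f_N\|^2\le De^{-bN/k^2}+CN^{2d}$. The third limit in (7) yields (5).

**Case (ii).** Put $\vartheta=\frac12b_0N^{\beta-1}$. For $0\le t\le1$ we have $t\le e^{-\vartheta}+e^{\vartheta N}t^N$. Let $0\le v\le D$. The spectral theorem for $P_i^2$, applied to $v-\nu_i(v)$, gives
$$\nu_i((P_iv)^2)\le\nu_i(v)^2+e^{-\vartheta}\nu_i(v^2)+e^{\vartheta N}D^2r(N).$$
The last term tends to zero by (6), since $\beta>1-a$.

By reversibility, $\mathsf P$ acts as $P_i$ on $v=f_n(\cdot,i,c)$. The last noise vector gives $\nu_i(v)\le CN^{2d}$. Integrating over $i$ and over the bounded range of $c$, we find
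$$\|\mathsf Pf_n\|^2\le e^{-\vartheta}\|f_n\|^2+CN^{2d}.$$
For $n\ge N/2$ we have $\gamma_n=o(\vartheta)$, so $\|f_{n+1}\|^2\le e^{-\vartheta/2}\|f_n\|^2+CN^{2d}$. Iteration gives $\|f_N\|^2\le De^{-bN^\beta}+CN^{2d+1}$, which proves (5). ∎

**Lemma 6.5.** *Let $f_c(x,i)$ be measurable, bounded, and Lipschitz in $c\in\mathbb K$ uniformly in $(x,i)$. Put*
$$\Delta_n=f_{c_{n-1}}(X_n,I_n)-\Lambda_{c_{n-1}}(f_{c_{n-1}}).$$
*Then $\sum_n\gamma_n\Delta_n$ converges almost surely.*

*Proof.* Let $\mathcal F_n$ be generated by the auxiliary process up to time $n$. Put $\alpha=(2a-1)/4$. For $2^j\le n<2^{j+1}$ with $j$ large, let $L=\lceil2^{j\alpha}\rceil$.

Take a $1/n$-net of $\mathbb K$ with at most $Cn^d$ points, and let $\hat c$ be a net point nearest to $c_{n-L}$. Then $|c_l-\hat c|\le CL\gamma_n$ for $n-L\le l\le n$. Coupling these $L$ transitions with those of $K_{\hat c}$ gives
$$|\mathbb E[\Delta_n\mid\mathcal F_{n-L}]|\le CL^2\gamma_n+\big|K_{\hat c}^Lf_{\hat c}(X_{n-L},I_{n-L})-\Lambda_{\hat c}(f_{\hat c})\big|.$$
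Bound the last term by its sum over all net points. By Lemmas 6.3 and 6.4, its expectation is at most $Cn^{2d+1}\exp(-bL^{\beta/3})$. Also $L^2\gamma_n^2=O(n^{-a-1/2})$. Hence $\sum_n\gamma_n|\mathbb E[\Delta_n\mid\mathcal F_{n-L}]|$ is finite almost surely.

Within the $j$th block, the variables $\gamma_n(\Delta_n-\mathbb E[\Delta_n\mid\mathcal F_{n-L}])$ split into $L$ martingale difference sequences. By Doob's inequality, their largest absolute partial sum has expectation at most
$$CL(2^j/L)^{1/2}2^{-ja}\le C2^{-3j\alpha/2}.$$
This is summable in $j$. ∎

We can now finish the proof. Apply Lemma 6.5 to the coordinates of $w_c(\cdot\mid x)$. Step 3 becomes
$$c_n=c_{n-1}-\gamma_n\nabla\Psi(c_{n-1})+\gamma_n\Delta_n,\qquad \Psi(c)=\log\sum_iZ(\theta^{(i)})e^{-c(i)}+\frac1d\sum_ic(i).$$
On the hyperplane $\sum_i c(i)=\sum_i c_0(i)$, the function $\Psi$ is smooth, and it is strongly convex on bounded sets. Its minimizer there is $c^*(i)=\log Z(\theta^{(i)})+\text{const}$.

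The tails $R_n=\sum_{k>n}\gamma_k\Delta_k$ tend to zero, and $c_n'=c_n+R_n$ lies in the same hyperplane. For large $n$,
$$|c_n'-c^*|\le(1-b\gamma_n)|c_{n-1}'-c^*|+C\gamma_n|R_{n-1}|.$$
Since $\sum\gamma_n=\infty$, it follows that $c_n\to c^*$.

For any bounded $f$, Lemma 6.5 and Kronecker's lemma now give $n^{-1}\sum_{k\le n}f(X_k,I_k)\to\Lambda_{c^*}(f)$ almost surely. By (1) and Fubini's theorem, almost surely $Z_n$ converges Lebesgue-almost everywhere to a constant multiple of $Z$. Dominated convergence gives $\|\pi_{Z_n}-\pi\|_{TV}\to0$.

The limits $c_n\to c^*$ and $\pi_{Z_n}\to\pi$ hold with probability one when $X_0\sim\lambda$. They therefore hold with probability one from $\lambda$-almost every $X_0$. Lemma 6.1(b) completes the proof. ∎

### 6.3. Proof of Lemma 4.1

By (3), the model gives $o$ probability between $1/2$ and $1$ for every $\theta$. So $\pi$ has density at most 1, which proves the first claim.

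On $\mathcal E$, eventually $|S(X_n)|\le s_*$. Since $\gamma_n\to0$ and $\sum\gamma_n=\infty$, (2) gives $\limsup|u_n|\le s_*$. Both labels occur infinitely often, so the averages in (1) are asymptotically in $[e^{-2s_*},e^{2s_*}]$, uniformly in $\theta$. Thus $\limsup_n(\sup Z_n/\inf Z_n)\le e^{6s_*}$, and
$$\limsup_n\pi_{Z_n}([-1,1-\delta))\le e^{6s_*}\,\frac{\int_{-1}^{1-\delta}e^{\theta S(o)}d\theta}{\int_{-1}^1e^{\theta S(o)}d\theta}\le e^{6s_*-\delta S(o)}=\delta.$$
Now apply Lemma 6.1(b). ∎

### 6.4. Proof of Theorem 4.1

For real $\omega\ne0$, the series $\sum_t t^{-a}e^{\mathrm i\omega\sqrt t}$ converges. Indeed, its summand has an integrable derivative on $[1,\infty)$, and the corresponding integral $2\int_1^\infty v^{1-2a}e^{\mathrm i\omega v}dv$ converges. Since $m_t^2=(1-\cos2\sqrt t)/8$, we obtain
$$\bar u_t\ \text{converges},\qquad \sum_{t=1}^n\gamma_tm_t^2=\Gamma_n/8+O(1).\tag{8}$$
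Take $s_*=\max(1,\sup_t|s_t|)$, $C_0=2112$ and $A=64\cdot30\,C_0/\gamma$. Since $1/2<a<1$, we can choose $t_0\ge1$ so large that
$$\ell_0\ge200,\qquad \ell_{t+1}^2-\ell_t^2\le1\ \text{ for all }t,\qquad 10^8(C_0+64)\sum_{t\ge0}\ell_t^{-4}\le\delta/3.\tag{9}$$

Let $\sigma_0,\sigma_1,\dots$ be independent signs with means $m_t$. Starting at $(0,y_0,z_0)\in\mathcal G$, apply formula (4) successively with these signs to obtain $(t,y_t,z_t)$. This is well defined up to and including the time
$$\tau=\inf\{t:|y_t|>\ell_t-100\}.$$

**Lemma 6.6.** *There is $B\ge0$ such that, for each starting point in $\mathcal G$, this orbit stays in $\mathcal C$ forever with probability at least $1-\delta$.*

*Proof.* **A drift inequality.** Put $V_t(y)=(\ell_t-y)^{-4}+(\ell_t+y)^{-4}$. For $|y|\le\ell_t-100$, direct calculation gives
$$|F_t(y)-y|\le\tfrac15,\qquad 0.996\le F_t'(y)\le1,\qquad -\log F_t'(y)\le30V_t(y)^{1/2}.\tag{10}$$
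We claim that, for such $y$,
$$\mathbb EV_{t+1}(F_t(y)+\sigma_t-m_t)\le V_t(y)-V_t(y)^{3/2}+C_0\ell_t^{-6}.\tag{11}$$

The displacement from $y$ has absolute value at most 2 and second moment at most $26/25$. Since $\ell_{t+1}\ge\ell_t$, we may replace $V_{t+1}$ by $V_t$. Let $\rho=\ell_t-|y|$ and $\bar\rho=\ell_t+|y|$. In Taylor's formula, the expected remainder is at most
$$\tfrac12\cdot\tfrac{26}{25}\cdot40(\rho-2)^{-6}\le30\rho^{-6}.$$
The expected linear term is
$$-80(\rho^{-1}-\bar\rho^{-1})(\rho^{-5}-\bar\rho^{-5})\le0.$$
Also $V_t(y)^{3/2}\le3\rho^{-6}$. If $\rho\le\ell_t/2$, then $\bar\rho\ge3\rho$ and the linear term is at most $-40\rho^{-6}$. If $\rho>\ell_t/2$, then $33\rho^{-6}\le C_0\ell_t^{-6}$. In both cases (11) follows.

**Confinement of $y$.** Let $v_t=\mathbb E[V_t(y_t);\tau\ge t]$. For all $V\ge0$ we have $V^{3/2}\ge4\ell_t^{-2}V-64\ell_t^{-6}$. So (11) gives
$$v_{t+1}\le(1-4\ell_t^{-2})v_t+(C_0+64)\ell_t^{-6}.$$
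By (9), $\ell_{t+1}^{-4}\ge\ell_t^{-4}(1-2\ell_t^{-2})$ and $v_0\le3\ell_0^{-4}$. Induction yields $v_t\le(C_0+64)\ell_t^{-4}$. On $\{\tau=t\}$ we have $V_t(y_t)\ge10^{-8}$. Hence $\Pr(\tau<\infty)\le\delta/3$.

**The effect of confinement on $z$.** Since $V_t\ge\ell_t^{-4}$, (11) also shows that
$$V_n(y_n)\exp\Big(\sum_{t<n}\{V_t(y_t)^{1/2}-C_0\ell_t^{-2}\}\Big),$$
stopped at $\tau$, is a nonnegative supermartingale. It starts below 1, so with probability at least $1-\delta/3$ it never exceeds $3/\delta$. Moreover $\sum_{t<n}\ell_t^{-2}\le\Gamma_n/(A\gamma)$. On that event, (10) and the choice of $A$ give, for all $n\le\tau$,
$$-\sum_{t<n}\log F_t'(y_t)\le\Gamma_n/64+C\log(n+2).\tag{12}$$

**The effect of adaptation on $z$.** Put
$$d_t=s_{t+1}-s_t=\phi_{t+1}-\phi_t+\tfrac12\gamma_tm_t,$$
where the last term is zero for $t=0$. We have $|\phi_{t+1}-\phi_t|\le(t+1)^{-1/2}$, so $\sum_{t<n}d_t^2\le C\log(n+2)$. Since $m_t=\tanh\phi_t$, Taylor's formula gives
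$$m_t(\phi_{t+1}-\phi_t)\ge\log\cosh\phi_{t+1}-\log\cosh\phi_t-\tfrac12(\phi_{t+1}-\phi_t)^2.$$
Summing and using (8), we get $\sum_{t<n}m_td_t\ge\Gamma_n/16-C\log(n+2)$.

By Hoeffding's lemma, $\exp\big(-\sum_{t<n}\{(\sigma_t-m_t)d_t+d_t^2/2\}\big)$ is a supermartingale. With probability at least $1-\delta/3$ it never exceeds $3/\delta$, and then, for all $n$,
$$\sum_{t<n}\sigma_td_t\ge\Gamma_n/16-C\log(n+2).\tag{13}$$

With probability at least $1-\delta$, we have $\tau=\infty$ together with (12) and (13). In that case (4) gives
$$z_n\le-3\Gamma_n/64+C\log(n+2)\le B-\Gamma_n/32$$
for a deterministic $B\geq0$, because $\Gamma_n\asymp n^{1-a}$. ∎

**Proof of (a).** Slice $t$ of $\mathcal C$ has $\lambda$-mass at most $2\ell_te^{B-\Gamma_t/32}$, so $\lambda(\mathcal C)<\infty$. The map $T_\sigma$ is injective and has Jacobian $F_t'(y)$. If $z'$ is the third coordinate of $T_\sigma(t,y,z)$, then
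$$e^{\sigma s_{t+1}+z'}F_t'(y)=e^{\sigma s_t+z}.$$
Therefore $\lambda_\sigma(T_\sigma^{-1}W)=\lambda_\sigma(W\cap T_\sigma\mathcal C)$ for measurable $W\subset\mathcal C$. Transitions from $o$ supply the missing mass $\lambda_\sigma(W\setminus T_\sigma\mathcal C)$. So $\lambda_\sigma P_\sigma=\lambda_\sigma$ on $\mathcal C$, and also at $o$ by conservation of mass.

Let $\tau_\sigma(x)$ be the deterministic time that $P_\sigma$ takes to reach $o$ from $x$, with $\tau_\sigma(o)=0$. By (9) and (10), each application of $T_\sigma$ reduces $\ell_t-\sigma y$ by at least $1-\frac12-\frac15-\frac1{400}>\frac14$. Hence $\tau_\sigma\le8\ell_t$ on slice $t$.

The hypothesis $a\le2/(2+\beta)$ says that $a\beta/2\le1-a$, so $\ell_t^\beta=O(\Gamma_t)$. For small enough $b>0$, the weight $\omega(k)=e^{bk^\beta}$ therefore satisfies $\int_{\mathcal C}\omega(\tau_\sigma)\,d\lambda_\sigma<\infty$. Choose $\lambda(o)$ so large that (3) holds and that this integral is at most $\lambda_\sigma(o)/2$ for both signs.

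For the chain $P_\sigma$ started at $o$, let $\mu_k$ be its law at time $k$ restricted to paths that avoid $o$ at times $1,\dots,k$. Let $g_k$ be the mass of $\mu_k$, so that $g_0=1$. For $k\ge1$, invariance gives
$$\lambda_\sigma(\tau_\sigma\ge k)=\lambda_\sigma(\tau_\sigma\ge k+1)+\lambda_\sigma(o)g_k.$$
Thus $\sum_{k\ge1}\omega(k)g_k\le1/2$.

Put $p_n=P_\sigma^n(o,o)$ and $p_{-1}=0$. Decomposing at the last visit to $o$ gives
$$P_\sigma^n(o,\cdot)=\sum_{k=0}^np_{n-k}\mu_k.$$
Taking total masses shows that $(p_n-p_{n-1})_{n\ge0}$ is the convolution inverse of $(g_k)$. The weight $\omega$ is submultiplicative, so the Neumann series gives $\sum_n\omega(n)|p_n-p_{n-1}|\le2$. Consequently
$$\sum_{n\ge1}\omega(n)\,\|P_\sigma^n(o,\cdot)-P_\sigma^{n-1}(o,\cdot)\|_{TV}\le3.$$
So $P_\sigma^n(o,\cdot)$ is within $3/\omega(n)$ of a limit law, and $P_\sigma^n(x,\cdot)$ is within $3\omega(\tau_\sigma(x))/\omega(n)$ of the same law. By invariance this law is $\nu_\sigma$. We may take $R=3\max_\sigma\omega(\tau_\sigma)$. Finally, every point leads to $o$ and $P_\sigma(o,o)\ge1/2$, which gives irreducibility and aperiodicity.

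**Proof of (b) and (c).** First let $X_0\in\mathcal G$, $c_0=0$, and let $I_0$ be uniform. By (2) and induction, as long as the process stays in $\mathcal C$, the point $X_n$ is in slice $n$, $u_n=\bar u_n$, and $I_n$ has conditional mean $m_n$. We can therefore take $I_n=\sigma_n$ until the process leaves $\mathcal C$. By Lemma 6.6, it never leaves with probability at least $1-\delta$.

On that event $u_n$, and hence $c_n$, converges by (8). Kronecker's lemma and (8) give $n^{-1}\sum_{t\le n}m_t\to0$. The strong law for independent signs then gives the limiting frequencies $1/2$.

Now take any initial state. With positive probability, the label stays equal to $I_0$ until the process has reached $o$, and the next move enters $\mathcal G$. On this event, the entrance time $n_1$ and the value $u'_{-1}:=u_{n_1-1}$ are deterministic. Until the next exit from $\mathcal C$, the labels $I_{n_1+t}$ can be realized as independent signs with means $m_t'$, where
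$$m_t'=\tanh(u_{t-1}'+s_t),\qquad u_t'=u_{t-1}'-\tfrac12\gamma_{n_1+t}m_t'.$$
The sequence $u_t'$ is bounded, by Lemma 6.1(a). For large $t$, the mean value theorem shows that $e_t=|u_t'-\bar u_t|$ satisfies
$$e_t\le(1-bt^{-a})e_{t-1}+Ct^{-1-a}.$$
As $a<1$, induction gives $e_t=O(1/t)$. Thus $u_t'$ converges and $\sum_t(m_t'-m_t)^2<\infty$.

Two laws of independent signs are equivalent if their means stay in a compact subset of $(-1,1)$ and have square-summable differences (Kakutani, 1948). So from every entrance point in $\mathcal G$, there is still positive probability of staying in $\mathcal C$ forever with label frequencies $1/2$. ∎

### 6.5. Proof of Theorem 4.2

**Reversibility and mixing.** For $x\ge1$,
$$\frac{\lambda_\sigma(x+1)/H(x+1)}{\lambda_\sigma(x)/H(x)}=\varepsilon^{1/2}e^{2\sigma(-1)^xs_*}.$$
This equals $\varepsilon^{-1}$ if $\sigma=(-1)^x$, and $\varepsilon^2$ otherwise, which is detailed balance. On the edge $\{0,1\}$, detailed balance holds by definition. All holding probabilities are at least $1/2$, so $P_\sigma$ is positive semidefinite.

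We derive the mixing rate from a weak Poincaré inequality (Röckner and Wang, 2001; Andrieu et al., 2022). Put $\eta=\varepsilon^{1/2}$, and let $\mathcal D$ be the Dirichlet form of $P_\sigma$. For $x\geq1$ we have $\nu_\sigma(x)\asymp H(x)\eta^x$ and $\nu_\sigma(x)P_\sigma(x,x-1)\asymp\eta^x$. By Cauchy–Schwarz,
$$\{f(x)-f(0)\}^2\le C\eta^{-x/2}\sum_{y=1}^x\eta^{y/2}\{f(y)-f(y-1)\}^2.$$
Multiply by $\nu_\sigma(x)$ and sum over $x\le J$. For $|f|\le1$ and any integer $J\ge1$, this gives
$$\operatorname{Var}_{\nu_\sigma}f\le CH(J)\mathcal D(f)+Ce^{-bJ}.$$
Positivity gives $\operatorname{Var}(P_\sigma f)\le\operatorname{Var}f-\mathcal D(f)$. By iteration,
$$\operatorname{Var}(P_\sigma^kf)\le e^{-bk/H(J)}+Ce^{-bJ}.$$
With $J=\lceil k^{1-a}\rceil$, the right side is at most $Ce^{-bk^{1-a}}$. Applying this to the indicators of the points $0,\dots,k$, we get
$$r(k)\le C(k+1)e^{-bk^{1-a}}+\max_\sigma\nu_\sigma((k,\infty)).$$
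Since $\beta\le1-a$, (E$_\beta$) follows.

**One jump.** By (2), the bound $|u_n|\le s_*+\gamma$ is preserved while the process avoids 0. Put $C_1=300\cdot2^{1/(1-a)}$. Suppose that at a stopping time $t$,
$$X_t=x\ge1,\qquad |u_t|\le s_*+\gamma,\qquad t\le C_1xH(x).\tag{14}$$
We claim that, if $A$ is large enough, the next jump is upward with conditional probability at least $0.94$.

Let $L=\lfloor\varepsilon H(x)\rfloor$. The probability of a jump within $L$ steps is at most $2\varepsilon$. Until the jump, $\varphi_n=u_n+S(x)$ follows the recursion
$$\varphi_n=\varphi_{n-1}-\tfrac12\gamma_n\tanh\varphi_{n-1},$$
and $|\varphi_n|\le2s_*+\gamma$. When $\gamma_n\le1$, a step of this recursion does not increase $|\varphi|$. If also $|\varphi|>1/2$, it reduces $|\varphi|$ by at least $\gamma_n/5$.

For large $A$, uniformly in $x\ge1$, we have $\gamma_n\le1$ for $n\ge L/2$ and
$$\sum_{t+L/2\le n<t+L}\gamma_n\ge\frac{\varepsilon\gamma H(x)}{3\{(C_1+1)xH(x)\}^a}=\frac{\varepsilon\gamma A^{1-a}}{3(C_1+1)^a}\ge5(2s_*+\gamma).$$
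So $|\varphi_n|\le1/2$ from time $t+L-1$ until the jump, and each label then has probability at least $1/4$. At every step after time $t+L$, an upward jump has probability at least $1/(4H(x))$ and a downward jump has probability $\varepsilon/H(x)$. The next jump is therefore downward with probability at most $2\varepsilon+4\varepsilon=0.06$.

**Escape.** Suppose that $X_{t_0}=x_1\ge2$ at a time $t_0\le x_1$, with $|u_{t_0}|\le s_*+\gamma$. Let $t_k$ be the time of the $k$th subsequent jump, and put $Y_k=X_{t_k}$. Consider the inequalities
$$Y_k\ge(x_1+k)/2,\qquad t_k\le300(x_1+k)H(x_1+k).\tag{15}$$
They hold for $k=0$. As long as they hold, the process has avoided 0 and (14) holds at time $t_k$. Thus $Y_k-0.88k$, stopped when (15) first fails, is a submartingale with bounded increments. By Azuma's inequality, the probability that (15) first fails at index $k$ through its first inequality is at most $e^{-b(x_1+k)}$.

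If (15) holds at all indices below $k$, then every step between times $t_0$ and $t_k$ is a jump with conditional probability at least $\varepsilon/H(x_1+k)$. Failure of the second inequality at index $k$ requires fewer than $k$ jumps in $\lfloor200(x_1+k)H(x_1+k)\rfloor$ steps. By the binomial Chernoff bound, this also has probability at most $e^{-b(x_1+k)}$.

Summing over $k$ shows that, for large $x_1$, the process never returns to 0 with probability at least $1-\delta$. Taking $t_0=0$ proves the last assertion of the theorem.

From an arbitrary initial state, the process has positive probability of moving upward at every step until it reaches a given $x_1>X_0$. This takes $t_0\le x_1$ steps. Along the path that always moves upward, (2) gives $\limsup|u_n|\le s_*$. Hence $|u_{t_0}|\le s_*+\gamma$ when $x_1$ is large, and the preceding argument gives $\Pr(\mathcal E)>0$. ∎
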